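\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\herm}{^{\mathsf H}}
\newcommand{\epsn}{\varepsilon_{\rm net}}

\begin{document}
\title{A Short Proof of Decentralized Stability Conditions for Grid-Connected dVOC Converters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the decentralized stability theorem of He and D\"orfler for converters with dispatchable virtual oscillator control (dVOC), connected to a stiff grid through a balanced static network. Factoring a complex difference of cubes replaces the vector inequality on which their proof depends. The same calculation relaxes their condition, raising the coefficient of the steady-state voltage term from $1/2$ to $3/4$. An equilibrium that meets the relaxed condition is unique and globally exponentially stable. A single-converter example shows that this conclusion fails for every larger coefficient.
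\end{abstract}

\begin{IEEEkeywords}
Complex droop control, dispatchable virtual oscillator control, grid-forming control, passivity, transient stability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} renewable power plant may contain hundreds of converters, all of which must resynchronize after a grid disturbance. A stability certificate for such a plant is most useful when it can be checked one unit at a time, from the unit's own data and a single measure of network strength.

Passivity is the usual source of these certificates. It has led to small-signal criteria \cite{spanias,dey} and to local stability conditions for nonlinear bus dynamics \cite{yang}; see \cite{survey} for a recent review. For dispatchable virtual oscillator control (dVOC) \cite{colombino}, He and D\"orfler obtained a \textit{large-signal} certificate \cite[Theorem~1]{hd}. Their proof establishes passivity of the nodes and of the network and then combines the two. Its one nonlinear step is imported from the single-converter study \cite[Proposition~6]{quant}, namely
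\begin{equation}
\label{eq:imported}
(\vect x-\vect y)^{\mathsf T}\bigl(\|\vect x\|^2\vect x-\|\vect y\|^2\vect y\bigr)\ge\tfrac12\|\vect y\|^2\|\vect x-\vect y\|^2
\end{equation}
for $\vect x,\vect y\in\mathbb R^2$. We know of no other proof of their theorem.

We prove the theorem, for the same static-network model, without \eqref{eq:imported}. The quadratic energy and the network index are those of \cite{hd}. The change is that we \textit{factor} the nonlinearity in complex coordinates before making any estimate. After that, the only bound on the nonlinearity is that the real part of a complex number does not exceed its modulus, followed by completing a scalar square. This argument also gives the best possible coefficient in the condition.

\section{System Model With Feedback Connection}

We adopt the model of \cite{hd}: balanced operation, ideal inner loops, and a grid of constant voltage $v_{\rm g}$ and constant frequency. In the frame rotating with the grid, converter $k\in\{1,\dots,N\}$ has voltage $v_k\in\mathbb C$ and output current $i_k\in\mathbb C$. Overlines denote complex conjugates.

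\textit{1) Grid-Forming Dynamics:} Each converter obeys
\begin{equation}
\label{eq:dvoc}
\begin{aligned}
\dot v_k={}&j\omega_\Delta v_k+\eta_ke^{j\varphi}\bigl(\tfrac{p_k^\star-jq_k^\star}{v_k^{\star2}}v_k-i_k\bigr)\\
&+\eta_k\alpha_k\tfrac{v_k^{\star2}-|v_k|^2}{v_k^{\star2}}v_k .
\end{aligned}
\end{equation}
Here $\eta_k,\alpha_k>0$ are gains, $p_k^\star,q_k^\star\in\mathbb R$ and $v_k^\star>0$ are setpoints, $\omega_\Delta\in\mathbb R$ is the nominal frequency minus the grid frequency, and $\varphi$ is a common rotation angle.

\textit{2) Network Representation:} The vectors of currents and voltages are related by
\begin{equation}
\label{eq:network}
\vect i=\vect Y\vect v-\vect y v_{\rm g},
\end{equation}
with constant Kron-reduced admittances $\vect Y\in\mathbb C^{N\times N}$ and $\vect y\in\mathbb C^N$.

\textit{3) Closed-Loop System:} With the constants
\begin{equation*}
a_k:=\tfrac{j\omega_\Delta}{\eta_k}+e^{j\varphi}\tfrac{p_k^\star-jq_k^\star}{v_k^{\star2}}+\alpha_k,
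\qquad c_k:=\tfrac{\alpha_k}{v_k^{\star2}}>0,
\end{equation*}
equation \eqref{eq:dvoc} reads
\begin{equation}
\label{eq:node}
\eta_k^{-1}\dot v_k=a_kv_k-c_k|v_k|^2v_k-e^{j\varphi}i_k .
\end{equation}
Let $\vect w$ be an equilibrium of \eqref{eq:network}--\eqref{eq:node}, with currents $\vect i_{\rm s}$. We use the increments $\vect x:=\vect v-\vect w$ and $\vect u:=-e^{j\varphi}(\vect i-\vect i_{\rm s})$. The network closes the loop through $\vect u=-e^{j\varphi}\vect Y\vect x$.

\section{Passivity and Stability Results}

The node passivity index of \cite{hd} and the index used here are, respectively,
\begin{align*}
\delta_k&:=-\Re\{a_k\}+\tfrac12c_k|w_k|^2,\\
\delta_k^\sharp&:=-\Re\{a_k\}+\tfrac34c_k|w_k|^2\ \ge\ \delta_k .
\end{align*}

\subsection{Incremental Form of Grid-Forming Dynamics}

\begin{proposition}
\label{prop:increment}
The increments satisfy, exactly,
\begin{equation}
\label{eq:increment}
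\eta_k^{-1}\dot x_k=\bigl[a_k-c_k(|v_k|^2+|w_k|^2)\bigr]x_k-c_kv_kw_k\bar x_k+u_k .
\end{equation}
\end{proposition}

\begin{proof}
Subtract the steady-state version of \eqref{eq:node} and use
\begin{equation}
\label{eq:cubes}
|v|^2v-|w|^2w=(|v|^2+|w|^2)(v-w)+vw(\bar v-\bar w).
\end{equation}
This identity holds because its last term equals $|v|^2w-|w|^2v$, which cancels the cross terms of the preceding product.
\end{proof}

\begin{remark}
Identity \eqref{eq:cubes} is the complex form of $v^3-w^3=(v^2+vw+w^2)(v-w)$. It is not new: we recall it from difference estimates for cubic Schr\"odinger and Ginzburg--Landau equations, although we cannot name its first source.
\end{remark}

\subsection{Passivity Index of the Network}

Let $\epsn$ be the smallest eigenvalue of the Hermitian part of $e^{j\varphi}\vect Y$, so that
\begin{equation}
\label{eq:net}
\Re\{\vect x\herm\vect u\}=-\Re\{\vect x\herm e^{j\varphi}\vect Y\vect x\}\le-\epsn\|\vect x\|^2 .
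\end{equation}
For the reciprocal networks of \cite{hd}, $\vect Y=\vect Y^{\mathsf T}$ and this Hermitian part is the entrywise real part. Thus $\epsn=\lambda_{\min}(\Re\{e^{j\varphi}\vect Y\})$ is exactly the index defined there.

\subsection{Decentralized Stability Conditions}

Theorem~1 of \cite{hd} states that an equilibrium with $\delta_k+\epsn>0$ for all $k$ is asymptotically stable, and globally so if it is unique. Since $\delta_k^\sharp\ge\delta_k$, both assertions are contained in the next theorem.

\begin{theorem}
\label{thm:main}
Let $\vect w$ be an equilibrium of \eqref{eq:dvoc}--\eqref{eq:network} such that
\begin{equation}
\label{eq:condition}
\delta_k^\sharp+\epsn>0,\quad\forall k\in\{1,\dots,N\}.
\end{equation}
Then $\vect w$ is the only equilibrium, and it is globally exponentially stable with rate $\lambda:=\min_k\eta_k(\delta_k^\sharp+\epsn)$.
\end{theorem}

\begin{proof}
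Let $\nu:=\sum_k|x_k|^2/(2\eta_k)$. Multiply \eqref{eq:increment} by $\bar x_k$, take real parts, and sum over $k$. With $-\Re\{v_kw_k\bar x_k^2\}\le|v_k||w_k||x_k|^2$ and \eqref{eq:net}, we get
\begin{align*}
\dot\nu&\le\sum\nolimits_k\Bigl[\Re\{a_k\}-\epsn\\
&\qquad\qquad-c_k\bigl(|v_k|^2-|v_k||w_k|+|w_k|^2\bigr)\Bigr]|x_k|^2\\
&=-\sum\nolimits_k\Bigl[\delta_k^\sharp+\epsn+c_k\bigl(|v_k|-\tfrac12|w_k|\bigr)^2\Bigr]|x_k|^2\\
&\le-2\lambda\nu .
\end{align*}
Hence $\nu(t)\le e^{-2\lambda t}\nu(0)$. Every solution is therefore bounded, so it exists for all $t\ge0$, and
\begin{equation*}
\|\vect x(t)\|\le\sqrt{\tfrac{\max_k\eta_k}{\min_k\eta_k}}\;e^{-\lambda t}\,\|\vect x(0)\| .
\end{equation*}
Applied to a constant solution, this bound gives uniqueness.
\end{proof}

The proof is now complete. The remarks below are not used in it.

\begin{remark}
The gain in simplicity lies in the nonlinear step. The route through \eqref{eq:imported} passes to real coordinates and needs a separately proved quartic inequality. The shortest proof of \eqref{eq:imported} that we know from the literature uses the $p$-Laplacian identity in \cite[Sec.~10]{lindqvist} with $p=4$: one expands a quartic form in inner products, regroups it as a sum of squares, and discards all but one of them. Here a single cancellation in \eqref{eq:cubes} does that work, and it retains the part that improves $1/2$ to $3/4$. Uniqueness and exponential decay, by contrast, come only from the global form of the energy estimate. Under the original condition they could also be drawn from the estimate in \cite{hd}.
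\end{remark}

\begin{remark}
Node passivity is a by-product. For a single node with a free input $u_k$, the same calculation gives
\begin{equation*}
\tfrac{\rm d}{{\rm d}t}\tfrac{|x_k|^2}{2\eta_k}\le\Re\{\bar x_ku_k\}-\delta_k^\sharp|x_k|^2 .
\end{equation*}
This is output-feedback passivity with index $\delta_k^\sharp$, and it implies \cite[Proposition~1]{hd}. If $w_k\ne0$, no storage function of the state achieves a larger index. Indeed, by \eqref{eq:increment}, the state $v_k=-w_k/2$ is held fixed by the constant input $u_k=(\tfrac34c_k|w_k|^2-a_k)x_k$. Along this solution any storage is constant, while $\Re\{\bar x_ku_k\}=\delta_k^\sharp|x_k|^2$ and $x_k\ne0$.
\end{remark}

\begin{remark}
An equilibrium always exists, as shown for one converter in \cite{quant}. Let $\vect F(\vect v)$ collect the right-hand sides of \eqref{eq:node} after substituting \eqref{eq:network}. The quartic term $-\sum_kc_k|v_k|^4$ makes $\Re\{\vect v\herm\vect F(\vect v)\}$ negative on a large sphere. A continuous field $\vect f$ on $\mathbb R^n$ with $\vect z^{\mathsf T}\vect f(\vect z)\ge0$ on a sphere about the origin has a zero in the enclosed ball \cite[Sec.~9.1]{evans}. Apply this to $-\vect F$ on $\mathbb C^N\cong\mathbb R^{2N}$.
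\end{remark}

\section{Validation}

We test \eqref{eq:condition} on a case that can be solved exactly. Consider one converter on an inductive line, with $\vect Y=\vect y=-jb$ and $b>0$. Set $\varphi=\pi/2$, $\omega_\Delta=p^\star=q^\star=0$, and $v^\star=v_{\rm g}=1$. The closed loop is
\begin{equation}
\label{eq:example}
\eta^{-1}\dot v=\alpha(1-|v|^2)v-b(v-1).
\end{equation}
At the equilibrium $w=1$ we have $\epsn=b$, $\delta=-\alpha/2$, and $\delta^\sharp=-\alpha/4$. The condition of \cite{hd} therefore certifies the gains $\alpha<2b$, and Theorem~\ref{thm:main} certifies $\alpha<4b$.

For real $v$, the right-hand side of \eqref{eq:example} equals $(1-v)(\alpha v^2+\alpha v+b)$. If $\alpha\ge4b$, the quadratic factor has a negative real root, which is a second equilibrium. Hence $w=1$ is globally asymptotically stable \textit{if and only if} $\alpha<4b$.

At $\alpha=4b$, a coefficient $\kappa$ in place of $3/4$ would turn the left-hand side of \eqref{eq:condition} into $(4\kappa-3)b$. Theorem~\ref{thm:main} thus becomes false if the coefficient is increased or if the inequality in \eqref{eq:condition} is made non-strict. For general networks we claim only that \eqref{eq:condition} is sufficient.

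\section{Conclusion}

For dVOC converters connected to a stiff grid through a balanced static network, the stability theorem of He and D\"orfler follows from one factorization and one completed square. The argument relaxes their condition to the optimal coefficient $3/4$. Under the relaxed condition, the equilibrium is unique and attracts every solution at an explicit exponential rate.

\end{document}
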